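\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tN}{\tilde N}
\newcommand{\cP}{\mathcal{P}}

\title{A short proof of the spectral clustering bound for\\ dependent community Hawkes process models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependent community Hawkes (DCH) models describe temporal networks in which nodes form communities and an event on one node pair can trigger events on others. Zhao, Soliman, Xu, and Paul bounded the misclustering rate of spectral clustering in these models by passing through a Malliavin--Stein normal approximation and the theory of Gaussian random matrices.

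We give a short, direct proof of their theorem, with the same hypotheses and constants. Its only probabilistic estimate is a scalar Chernoff bound applied on a net. The random variance in that bound is controlled by the deviation being estimated, so it can be absorbed. The proof also makes the unspecified constant in the failure probability explicit, and removes the $T^{-1/6}$ term once the time duration $T$ passes an explicit threshold.
\end{abstract}

\section{Introduction}

Emails, payments, and disputes between states are all recorded as lists of events, each with a sender, a receiver, and a time. A simple way to find communities in such a \emph{temporal network} is to count the events on each ordered pair of nodes and apply spectral clustering to the resulting matrix. This method has been used to fit several models that place Hawkes processes on a stochastic block model, including BHM \citep{junuthula2019}, CHIP \citep{arastuie2020}, and MULCH \citep{soliman2022}.

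The obstacle to analyzing the method is dependence. A message prompts replies and messages to third parties, so the counts on different node pairs are correlated. \citet{zhao2025} introduced the \emph{dependent community Hawkes (DCH)} models to cover such effects. Their main result (their Theorem 5) bounds the misclustering rate in terms of the number of nodes $n$, the number of communities $K$, the duration $T$, and the strength of the excitation.

Their proof has three stages. It first bounds the resolvent of the excitation matrix using Schur complements and M-matrices. It then replaces the counts by a Gaussian matrix, using the Malliavin--Stein theorem of \citet{khabou2021} and the comparison of metrics of \citet{gaunt2023}, and bounds that matrix by the noncommutative Khintchine inequality and Gaussian concentration. Finally, it aligns the singular vectors, applies Wedin's theorem, and adapts an argument of \citet{rohe2016}. We know of no other proof.

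\subsection{Our Contributions}

\textit{We prove the same theorem with a shorter argument at each stage.} The resolvent bound comes from inverting a $2\times2$ matrix. The clustering step compares two projections, so it needs neither an alignment nor a perturbation theorem.

\textit{The main change is that the Gaussian comparison disappears.} Although the counts are dependent, no two node pairs have an event at the same time. Each linear form in the counts therefore obeys the usual Chernoff bound for counting processes, with the integrated intensities as its variance term. These are at most a constant times $T+\|\Delta\|$, where $\Delta$ is the centered count matrix. A union bound over a net then gives an inequality of the form $\|\Delta\|\le a+\|\Delta\|/4$, which we solve for $\|\Delta\|$.

No result of \citet{zhao2025} is used. Apart from the existence of the process and textbook linear algebra, we quote two standard facts: the exponential supermartingale of a counting process and the size of a net of the sphere. Both are stated in Appendix~\ref{app:main}.

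\subsection{Background Literature and Related Work}

\paragraph{Stochastic Block Model:}
Counting the nodes whose $k$-means center is far from its target is an argument of \citet{rohe2011} and \citet[Lemma 5.3]{lei2015}. Our treatment of row normalization follows \citet{lei2015} and \citet{rohe2016}. The use of best rank-$K$ approximation to control a projection is in the spirit of \citet{mcsherry2001}. Lemma~\ref{lem:cluster} is a compact arrangement of these ideas.

\paragraph{Hawkes Process:}
Mutually exciting processes were introduced by \citet{hawkes1971}. We use the representation of their counts as an integral against a martingale from \citet[Lemmas 3 and 4]{bacry2013}, who applied it to prove limit theorems, and we rederive it in a few lines. \citet{hansen2015} used exponential martingales to obtain Bernstein inequalities for multivariate point processes. They and \citet{leblanc2025} bound exponential moments of Hawkes counts through branching processes, a step that we do not need.

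\paragraph{Related Work:}
The closest concentration result is the Freedman inequality of \citet{bacry2018} for matrix martingales in continuous time. It rests on a trace exponential supermartingale and applies on the event that the predictable variation is bounded. We use instead the classical net argument \citep[Section 4.4]{vershynin2018}. The block structure of the expected counts was observed by \citet{soliman2022}. The individual tools here are thus known, and our contribution is the short route through them.

\section{Dependent Community Hawkes (DCH) Models}

We recall the model of \citet{zhao2025}. Node $i\in\{1,\dots,n\}$ has a label $z_i\in\{1,\dots,K\}$. Community $a$ has $n_a\ge1$ nodes, and $n_{\min}$ and $n_{\max}$ are the smallest and largest of these sizes. The letters $e,f$ denote ordered node pairs, loops included, and $\cP_{ab}=\{(i,j):z_i=a,\ z_j=b\}$.

The \emph{count matrix} $N_t$ is the $n\times n$ matrix whose entry $N_{t,e}$ is the number of events on pair $e$ in $(0,t]$. It is a multivariate Hawkes process with conditional intensities
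\begin{equation}\label{eq:intensity}
\lambda_e(t)=\mu_e+\sum_f\int_{(0,t)}\Phi_{ef}(t-s)\,dN_{s,f},
\qquad
\Phi_{ef}(t)=\Gamma_{ef}\,\beta_{ef}\exp(-\beta_{ef}t).
\end{equation}
The baseline $\mu_e>0$ is constant on each $\cP_{ab}$, the excitations satisfy $\Gamma_{ef}\ge0$, and the decay rates $\beta_{ef}>0$ are arbitrary. Put $\mu_{\max}=\max_e\mu_e$ and $\beta_{\min}=\min_{e,f}\beta_{ef}$. Such a process exists, has no simultaneous events, and has finitely many events in bounded time \citep[Section 2]{bacry2013}.

An $n^2\times n^2$ matrix such as $\Gamma$ acts on an $n\times n$ matrix $A$ by $(\Gamma A)_e=\sum_f\Gamma_{ef}A_f$. Inequalities and absolute values of matrices are entrywise. We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the largest absolute row and column sums.

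\subsection{The Block-diagonal Excitation Matrix}

The following hypotheses are those of \citet{zhao2025} and are in force throughout.
\begin{enumerate}
\item The spectral radius of $\Gamma$ is $\sigma^*<1$.
\item For $e\in\cP_{ab}$, we have $\Gamma_{ef}=0$ unless $f\in\cP_{ab}\cup\cP_{ba}$. Each of the submatrices indexed by $\cP_{ab}\times\cP_{ab}$ and by $\cP_{ab}\times\cP_{ba}$ has constant row sums and constant column sums, all at most $\gamma_{\max}$.
\end{enumerate}
Define
\[
R=(I-\Gamma)^{-1}=\sum_{k\ge0}\Gamma^k,\qquad
\tN=TR\mu,\qquad
\Delta=N_T-\tN,\qquad
L=\frac{1+\gamma_{\max}}{(1-\sigma^*)^2}\ge1 .
\]
The matrix $\tN$ is the one that \citet{zhao2025} denote by $\E N_T$. The block structure of $\Gamma$ enters the argument only through the next lemma, proved in Appendix~\ref{app:resolvent}.

\begin{lemma}\label{lem:resolvent}
The matrix $\tN$ is constant on each $\cP_{ab}$, and $\|R\|_\infty$, $\|R\|_1$, and $\|R\|$ are all at most $L$.
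\end{lemma}

\section{Spectral Clustering in the DCH Models}

Algorithm~\ref{alg} is the procedure analyzed by \citet{zhao2025}. A $(1+\varepsilon)$-approximate $k$-means solution is a choice of labels and $K$ centers whose sum of squared distances to the data is at most $1+\varepsilon$ times the minimum. The misclustering rate of the output $\hat z$ is
\[
r=\min_{\Pi}\frac1n\,\#\{i:z_i\ne\Pi(\hat z_i)\},
\]
where $\Pi$ ranges over permutations of the labels. Let $\lambda_K$ be the $K$th largest singular value of $\tN/T$.

\begin{algorithm}[ht]
\caption{Spectral clustering of $N_T$ into $K$ communities}\label{alg}
\begin{algorithmic}[1]
\State Set $X=(X_L\mid X_R)$, where $X_L,X_R\in\mathbb R^{n\times K}$ hold the $K$ leading left and right singular vectors of $N_T$.
\State Scale the nonzero rows of $X$ to length one and label them by $(1+\varepsilon)$-approximate $k$-means.
\State Give label $1$ to the zero rows, and return the labels $\hat z$.
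\end{algorithmic}
\end{algorithm}

\subsection{Non-asymptotic Results for General DCH Models}

We first bound the deviation of the count matrix. The proof is in Appendix~\ref{app:norm}.

\begin{theorem}\label{thm:norm}
Let $\tau>0$ and $q=5n+\tau$. If
\begin{equation}\label{eq:T}
T\ge\frac{64L^3q}{\mu_{\max}}
\qquad\text{and}\qquad
T\ge\frac{nL\mu_{\max}}{\beta_{\min}^2},
\end{equation}
then $\|\Delta\|\le6\sqrt{L^3\mu_{\max}Tq}$ with probability at least $1-\exp(-\tau)$.
\end{theorem}

The next lemma converts a bound on $\|\Delta\|$ into a bound on $r$. It is deterministic and is proved in Appendix~\ref{app:cluster}.

\begin{lemma}\label{lem:cluster}
Suppose that $\lambda_K>0$, and let
\[
\eta=\frac{64(2+\varepsilon)^2n_{\max}K\,\|\Delta\|^2}{T^2\lambda_K^2}.
\]
If $\eta<n_{\min}$, then $r\le\eta/n$. In all cases, $r\le\eta/n_{\min}$.
\end{lemma}

Substituting one result into the other (Appendix~\ref{app:rate}) gives the main theorem.

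\begin{theorem}[Theorem 5 of \citealp{zhao2025}, with explicit $\kappa$]\label{thm:main}
Suppose that $n>K$ and $\lambda_K>0$. Let $\kappa(n)=T_0^{1/6}$, where
\[
T_0=\max\left\{\exp\Big(\frac{8n}{n_{\min}}\Big),\ \Big(\frac{384\,nL^3}{\mu_{\max}}\Big)^2,\ \frac{nL\mu_{\max}}{\beta_{\min}^2}\right\}.
\]
For every $T>1$, with probability at least $1-\exp(-\log n\log T)-\kappa(n)/T^{1/6}$,
\begin{equation}\label{eq:main}
r\le\frac{\log T}{T}\cdot\frac{1440(2+\varepsilon)^2n_{\max}K}{\lambda_K^2}\,
(1-\sigma^*)^{-6}(1+\gamma_{\max})^3\mu_{\max}(1+2\log n).
\end{equation}
For $T\ge T_0$, the term $\kappa(n)/T^{1/6}$ can be omitted.
\end{theorem}

\paragraph{The Constant $\kappa(n)$:}
As in the original, where it comes from the normal approximation, $\kappa(n)$ is free of $T$ but depends on the Hawkes parameters. Some such dependence is unavoidable. If $\mu$ is constant and all decay rates tend to zero with $T$ fixed, the counts become i.i.d.\ Poisson and reveal nothing about the labels, while the right side of \eqref{eq:main} does not change. Our $\kappa(n)$ does not involve $\lambda_K$, so the theorem also covers signals that weaken as $T$ grows. No balance between the community sizes is assumed, and $n_{\min}$ may be replaced by $1$ in $T_0$.

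\paragraph{Comparison with the Prior Spectral Norm Bound:}
Theorem~\ref{thm:norm} also implies Theorem 3 of \citet{zhao2025}, which asserts that
\[
\|\Delta\|^2\le9L^3\mu_{\max}\,n(1+2\log n)\,T\log T
\]
with a probability of the same form. Indeed, for $\tau=\log n\log T$ we have $4q\le n(1+2\log n)\log T$ whenever $n\ge2$ and $\log T\ge20$. It therefore suffices to replace $T_0$ by $\max\{T_0,\exp(20)\}$.

\subsection{Results for Specific DCH Models}

Consider $K\ge2$ communities of equal size. Suppose that the baseline and the row sum of $\Gamma$ are $\mu_1$ and $\gamma_1$ for pairs within a community, and $\mu_2$ and $\gamma_2$ for all other pairs. This includes the symmetric MULCH model studied by \citet{zhao2025}. Taking $\tau=n$ gives a bound with no logarithmic factors, for durations of order $n$ or longer.

\begin{corollary}\label{cor}
In this model, suppose that $d=|\mu_1/(1-\gamma_1)-\mu_2/(1-\gamma_2)|>0$ and $T\ge n\max\{384L^3/\mu_{\max},\,L\mu_{\max}/\beta_{\min}^2\}$. Then, with probability at least $1-\exp(-n)$,
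\[
r\le\frac{13824(2+\varepsilon)^2K^2L^3\mu_{\max}}{nTd^2},
\]
provided that the right side is less than $1/K$.
\end{corollary}

\section{Conclusion}

The misclustering bound for DCH models follows from a $2\times2$ matrix inversion, a Chernoff bound on a net, and a comparison of two projections. Because no normal approximation is made, all constants are explicit and $n$ may grow with $T$. Theorem~\ref{thm:norm} requires $T\mu_{\max}$ to be at least of order $n$, and we have not addressed sparser networks.

\appendix

\section{Proof of Main Results}\label{app:main}

Let $\Lambda_t=\int_0^t\lambda(s)\,ds$ and $M_t=N_t-\Lambda_t$. We use two standard facts.

\begin{itemize}
\item[(F1)] For bounded, measurable, deterministic functions $u_e$,
\[
\E\exp\Big(\sum_e\int_0^Tu_e(s)\,dM_{s,e}-\sum_e\int_0^T\psi(u_e(s))\lambda_e(s)\,ds\Big)\le1,
\]
where $\psi(u)=\exp(u)-1-u$ \citep[Chapter VI]{bremaud1981}. Indeed, since no events are simultaneous, the exponential solves $dZ=Z_-\sum_e(\exp(u_e)-1)\,dM_e$. It is thus a nonnegative local martingale started at $1$.

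\item[(F2)] The unit sphere of $\mathbb R^n$ contains a set $\mathcal N$ of at most $9^n$ points such that every unit vector is within $1/4$ of a point of $\mathcal N$ \citep[Corollary 4.2.13]{vershynin2018}. Moving unit vectors $x,y$ to their nearest points in $\mathcal N$ changes $x^\top Ay$ by at most $\|A\|/2$. Hence $\|A\|\le2\max_{x,y\in\mathcal N}x^\top Ay$ for every $n\times n$ matrix $A$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

\begin{proof}
Put $S=\sqrt{L^3\mu_{\max}Tq}$ and $\theta=q/S$. Since $q\ge4n$, the conditions \eqref{eq:T} give
\begin{equation}\label{eq:small}
\theta L^3\le1/8
\qquad\text{and}\qquad
nL^2\mu_{\max}/\beta_{\min}\le S/2 .
\end{equation}

\emph{Step 1: the integrated intensities.}
Integrating \eqref{eq:intensity} gives $\Lambda_t=t\mu+(\Phi*N)_t$, where $(\Phi*N)_t=\int_0^t\Phi(s)N_{t-s}\,ds$. As $\int_0^\infty\Phi=\Gamma$ and $N_t$ is nondecreasing,
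\[
\Lambda_T\le T\mu+\Gamma N_T=\tN+\Gamma\Delta .
\]
Every entry of $\Delta$ is at most $\|\Delta\|$ in absolute value, and $0\le\Gamma\le R$. So, by Lemma~\ref{lem:resolvent},
\begin{equation}\label{eq:self}
\max_e\Lambda_{T,e}\le L\,(T\mu_{\max}+\|\Delta\|).
\end{equation}

\emph{Step 2: the counts as an integral.}
Substitute the identity $N_t=t\mu+M_t+(\Phi*N)_t$ into itself repeatedly. The remainder satisfies $0\le(\Phi^{*k}*N)_T\le\Gamma^kN_T\to0$, so Fubini's theorem gives
\[
N_T=\int_0^TR_{T-s}\,(\mu\,ds+dM_s),
\qquad
R_t=I+\sum_{k\ge1}\int_0^t\Phi^{*k}(s)\,ds .
\]
Here $0\le R_t\le R$. Thus $\Delta=D-B$, where
\[
D=\int_0^TR_{T-s}\,dM_s,\qquad B=\int_0^T(R-R_t)\mu\,dt .
\]
We have $\int_0^\infty t\,\Phi(t)\,dt\le\Gamma/\beta_{\min}$, and delays add under convolution. Therefore
\[
\int_0^\infty(R-R_t)\,dt=\sum_{k\ge1}\int_0^\infty t\,\Phi^{*k}(t)\,dt
\le\sum_{k\ge1}\frac{k\Gamma^k}{\beta_{\min}}\le\frac{R^2}{\beta_{\min}} .
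\]
The entries of $B$ thus lie in $[0,L^2\mu_{\max}/\beta_{\min}]$, and $\|B\|\le S/2$ by \eqref{eq:small}.

\emph{Step 3: the Chernoff bound.}
Fix unit vectors $x,y\in\mathbb R^n$ and set $u(s)=\theta R_{T-s}^\top(xy^\top)$, so that
\[
\sum_e\int_0^Tu_e(s)\,dM_{s,e}=\theta\,x^\top Dy .
\]
For all $s$ we have $|u(s)|\le w:=\theta R^\top|xy^\top|$. By Lemma~\ref{lem:resolvent} and \eqref{eq:small}, $\|w\|_F\le\theta L\le1$. Since $\psi(u)\le u^2$ for $|u|\le1$, it follows that $\psi(u_e(s))\le w_e^2$. By (F1), Markov's inequality, and \eqref{eq:self}, with probability at least $1-\exp(-q)$,
\[
\theta\,x^\top Dy\le q+\sum_ew_e^2\,\Lambda_{T,e}\le q+\theta^2L^3(T\mu_{\max}+\|\Delta\|).
\]
Dividing by $\theta$, and using $q/\theta=\theta L^3T\mu_{\max}=S$ and \eqref{eq:small}, we obtain
\[
x^\top Dy\le2S+\|\Delta\|/8 .
\]
There are at most $81^n\le\exp(5n)$ pairs $x,y\in\mathcal N$, so this holds for all of them with probability at least $1-\exp(-\tau)$. On that event, (F2) gives
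\[
\|\Delta\|\le\|D\|+\|B\|\le4S+\|\Delta\|/4+S/2,
\]
that is, $\|\Delta\|\le6S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:rate}

\begin{proof}
If $T<T_0$, then $\kappa(n)/T^{1/6}>1$ and there is nothing to prove. Let $T\ge T_0$ and $\tau=\log n\log T$. Then $q=5n+\tau\le6n\sqrt T$, so \eqref{eq:T} holds. Also, $8n/n_{\min}\le\log T$ gives
\[
\frac{q}{n_{\min}}\le\frac58\log T+\log n\log T\le\frac58(1+2\log n)\log T .
\]
By Lemma~\ref{lem:cluster} and Theorem~\ref{thm:norm}, with probability at least $1-\exp(-\log n\log T)$,
\[
r\le\frac{\eta}{n_{\min}}
\le\frac{64\cdot36\,(2+\varepsilon)^2n_{\max}KL^3\mu_{\max}}{T\lambda_K^2}\cdot\frac{q}{n_{\min}} .
\]
This implies \eqref{eq:main}, because $64\cdot36\cdot\frac58=1440$ and $L^3=(1-\sigma^*)^{-6}(1+\gamma_{\max})^3$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The matrix $\tN/T$ equals $\mu_1/(1-\gamma_1)$ on the diagonal blocks and $\mu_2/(1-\gamma_2)$ elsewhere, so $\lambda_K=nd/K$. Apply Theorem~\ref{thm:norm} with $q=6n$, followed by the first assertion of Lemma~\ref{lem:cluster} with $n_{\min}=n_{\max}=n/K$.
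\end{proof}

\section{Proofs of Other Results}

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{app:resolvent}

\begin{proof}
By the row sum condition, $\Gamma$ preserves the space of matrices that are constant on each $\cP_{ab}$. So does $R$, which proves the first claim.

For $a\ne b$, $\Gamma$ acts on the span of the indicators of $\cP_{ab}$ and $\cP_{ba}$ as the $2\times2$ matrix $G$ of its block row sums, with entries in $[0,\gamma_{\max}]$. The eigenvalues of $G$ are real, since $G_{12}G_{21}\ge0$, and they are eigenvalues of $\Gamma$. Hence $\det(I-G)\ge(1-\sigma^*)^2$. By Cramer's rule, each row of $R$ indexed by $\cP_{ab}$ sums to
\[
\frac{1-G_{22}+G_{12}}{\det(I-G)}\le L .
\]
On $\cP_{aa}$, the row sum $g$ of $\Gamma$ is itself an eigenvalue, so the rows of $R$ sum to $1/(1-g)\le L$. As $R\ge0$, this proves $\|R\|_\infty\le L$. The same argument for $\Gamma^\top$ gives $\|R\|_1\le L$. Finally, $\|R\|^2\le\|R^\top R\|_\infty\le\|R\|_1\|R\|_\infty\le L^2$.
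\end{proof}

\subsection{Proof of Lemma~\ref{lem:cluster}}\label{app:cluster}

\begin{proof}
Put $\delta=\|\Delta\|/(T\lambda_K)$. Let $P$ be the orthogonal projection onto the vectors that are constant on communities, so that $P_{ij}=1\{z_i=z_j\}/n_{z_i}$. Since $\tN$ is block constant and has rank $K$, its column space and its row space both equal the range of $P$.

\emph{Step 1: projections.}
Let $P_L=X_LX_L^\top$ and $P_R=X_RX_R^\top$. The truncated singular value decomposition $P_LN_T$ is a best rank-$K$ approximation of $N_T$ in spectral norm. Hence $\|(I-P_L)N_T\|\le\|\Delta\|$, and so $\|(I-P_L)\tN\|\le2\|\Delta\|$. Multiplying on the right by the pseudoinverse of $\tN$, which has norm $1/(T\lambda_K)$, gives $\|(I-P_L)P\|\le2\delta$. Therefore
\[
\|P_L-P\|_F^2=2K-2\tr(P_LP)=2\|(I-P_L)P\|_F^2\le8K\delta^2 .
\]
By transposition, the same bound holds for $P_R$.

\emph{Step 2: normalization.}
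Let $\hat Y$ and $Y$ be obtained from $(P_L\mid P_R)$ and $(P\mid P)$ by scaling the nonzero rows to length one. The rows of $Y$ are equal within a community and orthogonal across communities. Row $i$ of $(P\mid P)$ has squared length $2/n_{z_i}\ge2/n_{\max}$. For vectors $v$ and $w\ne0$, the triangle inequality through $v/\|w\|$ gives
\[
\Big\|\frac{v}{\|v\|}-\frac{w}{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|w\|},
\]
with the convention $0/0=0$. Applying this to each row,
\[
\|\hat Y-Y\|_F^2\le2n_{\max}\cdot16K\delta^2=32\,n_{\max}K\delta^2 .
\]

\emph{Step 3: $k$-means.}
We have $(P_L\mid P_R)=X\diag(X_L^\top,X_R^\top)$, and the second factor has orthonormal rows. Up to a linear isometry, then, Algorithm~\ref{alg} clusters the nonzero rows of $\hat Y$. Let row $i$ of $C$ be the center assigned to node $i$, or zero if $\hat Y_{i\cdot}=0$. The true labels, with their cluster means as centers, have cost at most $\|Y-\hat Y\|_F^2$. Thus $\|C-\hat Y\|_F\le(1+\varepsilon)\|Y-\hat Y\|_F$, and
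\[
\|C-Y\|_F^2\le(2+\varepsilon)^2\|\hat Y-Y\|_F^2\le\eta/2 .
\]

Call node $i$ \emph{good} if $\|C_{i\cdot}-Y_{i\cdot}\|<1/\sqrt2$. At most $\eta$ nodes are not good, and they include all nodes with a zero row. Distinct rows of $Y$ are $\sqrt2$ apart, so good nodes from different communities have different centers and hence different labels.

If $\eta<n_{\min}$, every community contains a good node. The sets of labels given to the good nodes of the $K$ communities are then $K$ disjoint nonempty subsets of $\{1,\dots,K\}$, so each is a singleton. One permutation therefore labels all good nodes correctly, and $r\le\eta/n\le\eta/n_{\min}$. If $\eta\ge n_{\min}$, then $r\le1\le\eta/n_{\min}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arastuie et~al.(2020)]{arastuie2020}
M.~Arastuie, S.~Paul, and K.~S. Xu.
CHIP: A Hawkes process model for continuous-time networks with scalable and consistent estimation.
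In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Bacry et~al.(2013)]{bacry2013}
E.~Bacry, S.~Delattre, M.~Hoffmann, and J.-F. Muzy.
Some limit theorems for Hawkes processes and application to financial statistics.
\emph{Stochastic Processes and their Applications}, 123(7):2475--2499, 2013.
Numbering as in arXiv:1202.0842.

\bibitem[Bacry et~al.(2018)]{bacry2018}
E.~Bacry, S.~Ga\"iffas, and J.-F. Muzy.
Concentration inequalities for matrix martingales in continuous time.
\emph{Probability Theory and Related Fields}, 170:525--553, 2018.

\bibitem[Br\'emaud(1981)]{bremaud1981}
P.~Br\'emaud.
\emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem[Gaunt and Li(2023)]{gaunt2023}
R.~E. Gaunt and S.~Li.
Bounding Kolmogorov distances through Wasserstein and related integral probability metrics.
\emph{Journal of Mathematical Analysis and Applications}, 522, 2023.

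\bibitem[Hansen et~al.(2015)]{hansen2015}
N.~R. Hansen, P.~Reynaud-Bouret, and V.~Rivoirard.
Lasso and probabilistic inequalities for multivariate point processes.
\emph{Bernoulli}, 21(1):83--143, 2015.

\bibitem[Hawkes(1971)]{hawkes1971}
A.~G. Hawkes.
Spectra of some self-exciting and mutually exciting point processes.
\emph{Biometrika}, 58(1):83--90, 1971.

\bibitem[Junuthula et~al.(2019)]{junuthula2019}
R.~Junuthula, M.~Haghdan, K.~S. Xu, and V.~Devabhaktuni.
The block point process model for continuous-time event-based dynamic networks.
In \emph{The World Wide Web Conference}, 2019.

\bibitem[Khabou(2021)]{khabou2021}
M.~Khabou.
Malliavin-Stein method for the multivariate compound Hawkes process.
arXiv:2109.07749, 2021.

\bibitem[Leblanc(2025)]{leblanc2025}
T.~Leblanc.
Exponential moments for Hawkes processes under minimal assumptions.
arXiv:2505.15253, 2025.

\bibitem[Lei and Rinaldo(2015)]{lei2015}
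J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
\emph{The Annals of Statistics}, 43(1):215--237, 2015.

\bibitem[McSherry(2001)]{mcsherry2001}
F.~McSherry.
Spectral partitioning of random graphs.
In \emph{42nd IEEE Symposium on Foundations of Computer Science}, pages 529--537, 2001.

\bibitem[Rohe et~al.(2011)]{rohe2011}
K.~Rohe, S.~Chatterjee, and B.~Yu.
Spectral clustering and the high-dimensional stochastic blockmodel.
\emph{The Annals of Statistics}, 39(4):1878--1915, 2011.

\bibitem[Rohe et~al.(2016)]{rohe2016}
K.~Rohe, T.~Qin, and B.~Yu.
Co-clustering directed graphs to discover asymmetries and directional communities.
\emph{Proceedings of the National Academy of Sciences}, 113(45):12679--12684, 2016.

\bibitem[Soliman et~al.(2022)]{soliman2022}
H.~Soliman, L.~Zhao, Z.~Huang, S.~Paul, and K.~S. Xu.
The multivariate community Hawkes model for dependent relational events in continuous-time networks.
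In \emph{39th International Conference on Machine Learning}, PMLR 162:20329--20346, 2022.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhao et~al.(2025)]{zhao2025}
L.~Zhao, H.~Soliman, K.~S. Xu, and S.~Paul.
Spectral clustering for dependent community Hawkes process models of temporal networks.
arXiv:2505.21845, 2025.

\end{thebibliography}

\end{document}
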